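# A level bundle method in Hilbert space, its oracle complexity under compact embeddings, and optimal control of obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $p\circ\iota+w$ over a closed convex subset of a separable Hilbert space. Here $p$ is Lipschitz on bounded sets, $\iota$ is compact, $w$ is smooth and strongly convex, and the initial level set is bounded. We develop a randomized level bundle method that uses no function values. If the subgradients reproduce the slopes of $p$ along segments up to an error $\eta$, then all weak accumulation points of its outputs are strong accumulation points and are $\eta$-stationary. If the singular values of $\iota$ are $O(i^{-s})$, then $\eta$-stationarity with Goldstein radius $\delta$ costs $O(\delta^{-2-\max\{1,2/(1+2s)\}}\log(1/\delta))$ subgradients in expectation. Bounds that ignore compactness give $O(\delta^{-4})$. For singular values of exact order $i^{-s}$ with $0<s\le 1/2$, we prove that our rate is optimal for this problem class, up to logarithms, among all randomized algorithms with a local oracle. For $L^2$ control of deterministic and stochastic obstacle problems, exact adjoint states give $\eta=0$ and Clarke stationary limits.

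**Mathematics Subject Classification.** 49J52, 65K05, 90C60, 49J40.

**Keywords.** Bundle method, Goldstein stationarity, oracle complexity, singular values, stochastic obstacle problem.

## 1. Introduction

Let $y=S_\xi(z)$ be the solution of the obstacle problem

$$y\in K_\xi,\qquad \langle L_\xi y-z,v-y\rangle\ge0\quad\text{for all }v\in K_\xi:=\{v\in H_0^1(\Omega):v\ge\psi_\xi\},\tag{VI}$$

whose data may depend on a random parameter $\xi$. With the embedding $\iota:L^2(\Omega)\to H^{-1}(\Omega)$, the associated control problem reads

$$\min_{u\in U_{\rm ad}}\ \mathbb E[J_\xi(S_\xi(\iota u))]+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2.\tag{P}$$

It belongs to the class

$$\min_{u\in\mathcal F}\ J(u):=f(u)+w(u),\qquad f=p\circ\iota,\tag{1.1}$$

with $p$ nonsmooth and nonconvex, $\iota$ compact and $w$ strongly convex.

Building on [11, 19], Hertlein, Rauls, M. Ulbrich and S. Ulbrich [10] solve (1.1) by an inexact bundle method; see also [9]. By their convergence theorem [10, Thm. 2.6], weak accumulation points are $\epsilon$-stationary, where $\epsilon$ is a multiple of a lower limit of model errors observed during the run. They bound $\epsilon$ in advance when $p$ is approximately convex and the function values are sufficiently accurate. The theorem does not bound the computational effort.

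Such bounds are known for Goldstein's notion of stationarity [8], which asks for a convex combination of norm at most $\epsilon$ of subgradients taken within distance $\delta$. Randomized methods need $O(\delta^{-1}\epsilon^{-3})$ subgradients [6, 7, 22], and there are constrained and composite versions [4, 15]. For (1.1) the natural choice is $\epsilon\asymp\delta$, see Section 2.1, which gives $O(\delta^{-4})$. Kornowski [13] proved that $\delta^{-1}\epsilon^{-3}$ is optimal for zero-respecting algorithms, in a dimension as large as the number of queries. In dimension $n$ there is also the bound $\tilde O(n\delta^{-1}\epsilon^{-2})$ of [7], which deteriorates under mesh refinement.

We show that the compactness already assumed in [10] lowers the complexity, and we determine by how much. Let $\sigma_i$ be the singular values of $\iota$. Under the hypotheses of Section 2, Theorem 2.4 gives strong accumulation points whose residual is at most an a priori error $\eta$ of the subgradient oracle. Function values are never used. The expected number of subgradients is $o(\delta^{-4})$ for every compact $\iota$. If $\sigma_i\asymp i^{-s}$ with $0<s\le1/2$, then Theorems 2.4 and 3.1 together show that the oracle complexity of (1.1) with $\eta=0$ is

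$$\delta^{-2-2/(1+2s)}$$

up to logarithmic factors. For $s>1/2$ our two bounds do not match. For (P), under Assumption 4.1, we obtain Clarke stationary limits and the exponents $3$ in two space dimensions and $16/5$ in three. The lower bound concerns the class (1.1) and is not claimed for (P) itself.

Several ingredients come from earlier work. The level sets are those of [14]. Small steps with subgradients at random intermediate points are the device of [6]. Our trial iterates are regularized Steiner points, and Lemma 2.3 adapts the movement estimate of [3] to a compact operator. Nested convex body chasing is used in level methods for convex problems in [16, 17]. The lower bound uses a shifted median as in [13], and a hard fixed point problem in the spirit of [1, 12]. For smooth functions, lower bounds in fixed dimension appear in [23, 24], and [23] uses nested copies of a hard instance. The main new difficulty is that compactness forces about $\delta^{-2}$ nonsmooth subproblems to share the same coordinates, without creating Goldstein stationary points that are easy to find.

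Section 2 contains the method and its analysis, Section 3 the lower bound, and Section 4 the application to (P).

## 2. Inexact level bundle method

Let $U$ and $Z$ be infinite dimensional separable Hilbert spaces, and let $\iota\in\mathcal L(U,Z)$ be compact and injective. We write $\iota e_i=\sigma_iz_i$, with an orthonormal basis $(e_i)$ of $U$, orthonormal $z_i\in Z$ and $\sigma_1\ge\sigma_2\ge\dots>0$. The set $\mathcal F\subset U$ is nonempty, closed and convex. The function $p$ is defined on an open convex set $\mathcal F_Z\supset\iota(\mathcal F)$ and is Lipschitz on bounded sets. On an open convex neighborhood of $\mathcal F$, the function $w$ is continuously differentiable, Lipschitz on bounded sets and $\mu$-strongly convex with $\mu>0$.

As in [10], the initial level set is assumed to be bounded, say $\{u\in\mathcal F:J(u)\le J(u_1)\}\subset\bar B(u_1,R)$ for some $u_1\in\mathcal F$. We put

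$$\mathcal B:=\mathcal F\cap\bar B(u_1,R+1),\qquad \Gamma:=J(u_1)-\inf_{\mathcal B}J<\infty .$$

### 2.1. Subgradients and stationarity

**Assumption 2.1.**

1. The multifunction $G:\mathcal F\rightrightarrows Z^*$ has nonempty convex values and is bounded on bounded sets. If $v_\nu\to v$ in $U$ and $G(v_\nu)\ni g_\nu\rightharpoonup\bar g$, then $\bar g\in G(v)$.
2. The oracle is a Borel selection $g$ of $G$, and $L>0$ bounds $\|g\|_{Z^*}$ on $\mathcal B$. There is $\eta\ge0$ such that, for all $u,v\in\mathcal B$,
$$f(v)-f(u)\le\int_0^1\langle g(u+t(v-u)),\iota(v-u)\rangle\,dt+\eta\|\iota(v-u)\|_Z.\tag{2.1}$$

Part 1 holds for $G=\tilde G\circ\iota$ whenever $\tilde G$ satisfies [10, Assumption 2.1] on $\iota(\mathcal F)$. Every Borel selection satisfies (2.1) with some finite $\eta$, so this inequality measures the quality of the oracle. It is an inexact version, for segments only, of conservativity [2].

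**Definition 2.2.** Let $G_\delta(u):=\operatorname{co}G(\mathcal F\cap\bar B(u,\delta))$. A point $\bar u\in\mathcal F$ is *$(\delta,\eta)$-stationary* if

$$0\in w'(\bar u)+N_{\mathcal F}(\bar u)+\iota^*\big(G_\delta(\bar u)+\bar B_{Z^*}(0,\eta)\big).\tag{2.2}$$

For $\delta=0$ this is *$\eta$-stationarity* as in [10, Def. 2.4].

For $\omega\in U^*$, the inclusion $0\in w'(u)+N_{\mathcal F}(u)+\omega$ has a unique solution $u(\omega)$, and $u(\cdot)$ is Lipschitz with modulus $1/\mu$. Hence a point that satisfies (2.2) up to a residual $\mu\delta$ in $U^*$ lies within distance $\delta$ of a $(2\delta,\eta)$-stationary point. This explains the choice $\epsilon\asymp\delta$ in the introduction.

### 2.2. Averaged projections

Fix $n\in\mathbb N$ and $r>0$. With independent standard normal variables $X_i$, define

$$H_n:=\Big(\sum_{i\le n}\sigma_i^2\Big)^{1/2},\qquad \zeta:=H_n^{-1}\sum_{i\le n}\sigma_iX_ie_i .$$

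Then $\mathbb E\|\zeta\|_U^2=1$. For a nonempty closed convex set $K\subset\bar B(u,r)$ with metric projection $P_K$, let

$$c_u(K):=\mathbb E\,P_K(u+r\zeta)\in K .$$

**Lemma 2.3.** *Let $\bar B(u,r)\supset K_1\supset\dots\supset K_\tau$ be nonempty, closed and convex, let $\tau\le T$, and put $y_k:=c_u(K_k)$. Then*

$$\sum_{k<\tau}\|\iota(y_k-y_{k+1})\|_Z\le r\Big(5H_n\sqrt{\log 2T}+\sigma_{n+1}\sqrt{2T}\Big).$$

*Proof.* We may take $u=0$ and $r=1$. The function $h_k(v):=\max_{y\in K_k}\{(v,y)-\frac12\|y\|^2\}$ has gradient $P_{K_k}$. By strong concavity of the maximand,

$$D_k:=h_k(\zeta)-h_{k+1}(\zeta)\ge\tfrac12\|P_{K_k}\zeta-P_{K_{k+1}}\zeta\|^2 .$$

The sum $D:=\sum_kD_k=h_1(\zeta)-h_\tau(\zeta)$ satisfies $0\le D\le2\|\zeta\|+\frac12$, so $(\mathbb ED^2)^{1/2}\le\frac52$. Moreover, $h_1(\zeta)\le\frac12\|\zeta\|^2$ and $h_\tau(\zeta)\ge(\zeta,y_\tau)-\frac12$, so $\mathbb ED\le1$. Jensen's inequality gives $\sum_k\|y_k-y_{k+1}\|^2\le2$, and therefore

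$$\sum_k\|y_k-y_{k+1}\|_U\le\sqrt{2T}.\tag{2.3}$$

Let $b_k:=(\sigma_i(y_k-y_{k+1},e_i))_{i\le n}\in\mathbb R^n$. Gaussian integration by parts gives $b_k=H_n\mathbb E[XD_k]$. Thus $|b_k|=H_n\mathbb E[Y_kD_k]$, where $Y_k=a_k\cdot X$ for a deterministic unit vector $a_k$. From $\mathbb Ee^{Y_k^2/4}=\sqrt2$ and Jensen's inequality we get $\mathbb E\max_kY_k^2\le4\log2T$. Since $D_k\ge0$,

$$\sum_k|b_k|\le H_n\,\mathbb E\big[D\max_k|Y_k|\big]\le5H_n\sqrt{\log2T}.$$

The claim follows from (2.3) and $\|\iota(y_k-y_{k+1})\|_Z\le|b_k|+\sigma_{n+1}\|y_k-y_{k+1}\|_U$. □

### 2.3. The cutting plane model and the algorithm

Given $\delta\in(0,1]$, set $r:=\delta/2$ and $\kappa:=\mu r^2/2$. Choose $n,T\in\mathbb N$ with

$$8H_n\sqrt{\log2T}+\sigma_{n+1}\sqrt{2T}\le\frac{\mu\delta T}{16L}.\tag{2.4}$$

At a serious iterate $u$, the subgradients $g_0,\dots,g_{k-1}$ define

$$m_i(y):=\langle g_i,\iota(y-u)\rangle+\eta\|\iota(y-u)\|_Z+w(y)-w(u),\qquad \Phi_k:=\max_{0\le i<k}m_i,$$

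and the level set $K_k:=\{y\in\mathcal F\cap\bar B(u,r):\Phi_k(y)\le-\kappa\}$.

If $K_k\ne\emptyset$, the *inner iterate* is $y_k:=c_u(K_k)$. It may be replaced by any measurably chosen, possibly random, *trial iterate* $\tilde y_k$ with

$$\tilde y_k\in\mathcal F\cap\bar B(u,r),\qquad\Phi_k(\tilde y_k)\le-\tfrac78\kappa,\qquad\mathbb E\big[\|\iota(\tilde y_k-y_k)\|_Z\,\big|\,\text{past}\big]\le\frac{\kappa}{16L}.\tag{2.5}$$

For example, the mean of $\lceil(64L\sigma_1/(\mu\delta))^2\rceil$ independent samples of $P_{K_k}(u+r\zeta)$ satisfies (2.5) and requires no oracle call. These projections are measurable in the data, since they are limits of minimizers of penalized strongly convex problems.

**Algorithm 1: Inexact level bundle method**

For $j=1,2,\dots$:

1. Set $u=x_0=u_j$ and $g_0=g(u)$.
2. For $k=1,\dots,T$:
   - *Stopping test.* If $K_k=\emptyset$, return $\bar u=\arg\min_{\mathcal F}\Phi_k$.
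   - *Trial iterate.* Find $\tilde y_k$ with (2.5) and set $x_k=x_{k-1}+(\tilde y_k-u)/T$.
   - *New cutting plane.* Draw $v_k$ uniformly from the segment $[x_{k-1},x_k]$ and set $g_k=g(v_k)$.
3. Set $u_{j+1}=x_T$ if $\|x_T-u_1\|\le R$, and $u_{j+1}=u_1$ otherwise.

Each $x_k$ is a convex combination of $u$ and trial iterates. Hence all oracle calls are made in $\mathcal F\cap\bar B(u,r)\subset\mathcal B$.

### 2.4. Global convergence result

**Theorem 2.4 (Convergence and complexity).** *In the setting of this section, let Assumption 2.1 hold.*

1. *Algorithm 1 stops almost surely, and its output lies in $\mathcal B$ and is $(\delta,\eta)$-stationary. The expected number of subgradient evaluations is at most*
$$(T+1)\Big(2+\frac{16\,\Gamma}{\mu\delta^2}\Big).\tag{2.6}$$
2. *Let $T$ be the least integer for which (2.4) holds with some $n$. Then (2.6) is $o(\delta^{-4})$ as $\delta\to0$. If $\sigma_i=O(i^{-s})$ with $s>0$, it is $O(\delta^{-2-\max\{1,2/(1+2s)\}}\log(1/\delta))$.*
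3. *Let $\bar u_\nu$ be outputs for radii $\delta_\nu\to0$. Every subsequence of $(\bar u_\nu)$ has a further subsequence that converges strongly in $U$ to an $\eta$-stationary point.*

*Proof.* 1. *The output.* Let $K_k=\emptyset$ and $t:=\|\bar u-u\|$. Strong convexity and $\Phi_k(u)=0$ give $\Phi_k(\bar u)\le-\mu t^2/2$. If $t\ge r$, then convexity gives

$$\Phi_k\big(u+\tfrac rt(\bar u-u)\big)\le-\mu rt/2\le-\kappa,$$

which contradicts $K_k=\emptyset$. So $t<r$. Hence $\bar u\in\mathcal B$ and $g_0,\dots,g_{k-1}\in G_\delta(\bar u)$. The optimality condition for $\min_{\mathcal F}\Phi_k$ now implies (2.2).

*One outer iteration.* Condition on the history before this iteration, and let $\tau\in\{0,\dots,T\}$ be the number of completed inner iterations. By convexity,

$$w(x_\tau)-w(u)\le\frac1T\sum_{k\le\tau}(w(\tilde y_k)-w(u)).$$

The event $\{\tau\ge k\}$ and the point $x_k$ are determined before $v_k$ is drawn. Applying (2.1) on each segment $[x_{k-1},x_k]$ therefore yields

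$$\mathbb E[J(x_\tau)-J(u)]\le\frac1T\,\mathbb E\sum_{k\le\tau}m_k(\tilde y_k).$$

Since $m_{k-1}(\tilde y_k)\le\Phi_k(\tilde y_k)\le-\frac78\kappa$, we have

$$m_k(\tilde y_k)\le-\tfrac78\kappa+2L\|\iota(\tilde y_k-y_k)\|_Z+\langle g_k-g_{k-1},\iota(y_k-u)\rangle.$$

The middle term has conditional expectation at most $\kappa/8$. For $\tau\ge1$, the last terms sum to

$$\langle g_\tau,\iota(y_\tau-u)\rangle-\langle g_0,\iota(y_1-u)\rangle+\sum_{k=1}^{\tau-1}\langle g_k,\iota(y_k-y_{k+1})\rangle.$$

The first two pairings contribute at most $2Lr\sigma_1\le3LrH_n\sqrt{\log2T}$. Lemma 2.3 applies to every realization of the sets $K_k$. By (2.4), the whole expression is thus at most $r\mu\delta T/16=\kappa T/4$. Consequently,

$$\mathbb E[J(x_\tau)-J(u)]\le-\tfrac34\kappa\,\mathbb P(\tau=T)+\tfrac14\kappa.\tag{2.7}$$

*Summation.* A reset in step 3 does not increase $J$, by the choice of $R$. Let $a_j$ be the probability that outer iteration $j$ is started. Summing (2.7) over the first $N$ outer iterations gives

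$$-\Gamma\le\sum_{j\le N}\big(-\tfrac34\kappa a_{j+1}+\tfrac14\kappa a_j\big)\le\tfrac14\kappa-\tfrac12\kappa\sum_{j=2}^{N+1}a_j .$$

The expected number of outer iterations is therefore at most $\frac32+2\Gamma/\kappa$. This proves almost sure termination and (2.6).

2\. Given $a>0$, fix $n$ with $\sigma_{n+1}\le\mu\sqrt a/(64L)$. Then $T=\lceil a\delta^{-2}\rceil$ satisfies (2.4) for small $\delta$, which proves the first claim.

For the second claim, take $n=T$. Since $\sigma_{T+1}\sqrt T\le H_T$, it suffices that $H_T\sqrt{\log2T}\le\mu\delta T/(160L)$. Now $H_T$ is $O(T^{1/2-s})$ for $s<1/2$ and $O(\sqrt{\log 2T})$ for $s\ge1/2$. So a sufficiently large constant multiple of $\delta^{-\max\{1,2/(1+2s)\}}\log(1/\delta)$ is admissible.

3\. By part 1, $\bar u_\nu=u(\iota^*(g_\nu+b_\nu))$ with bounded $g_\nu\in G_{\delta_\nu}(\bar u_\nu)$ and $\|b_\nu\|\le\eta$. Pass to a subsequence with $g_\nu\rightharpoonup\bar g$ and $b_\nu\rightharpoonup\bar b$, so that $\|\bar b\|\le\eta$. Since $\iota^*$ is compact, $\bar u_\nu\to\bar u:=u(\iota^*(\bar g+\bar b))$ strongly.

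It remains to show $\bar g\in G(\bar u)$. Fix $z\in Z$. The convex combination $g_\nu$ has a constituent $g_\nu'\in G(v_\nu)$ with $\langle g_\nu',z\rangle\ge\langle g_\nu,z\rangle$, and $v_\nu\to\bar u$. Any weak accumulation point $g'$ of $(g_\nu')$ lies in $G(\bar u)$ and satisfies $\langle g',z\rangle\ge\langle\bar g,z\rangle$. Hence no $z$ strictly separates $\bar g$ from the closed convex set $G(\bar u)$. □

**Remark 2.5.**

1. Let $p$ be Clarke regular, which includes the approximately convex case, and let $g(u)\in\partial_Cp(\iota u)+\bar B(0,\epsilon_2)$. At almost every point of a segment, the derivative of $p$ along the segment exists and, by regularity, equals the pairing with every Clarke subgradient. So (2.1) holds with $\eta=\epsilon_2$. The corresponding residual in [10, Rem. 2.7] is $C(\epsilon_1+\epsilon_2)$, where $C>1$ and $\epsilon_1$ measures function value errors. On the other hand, [10] needs approximate convexity only at the limit point.
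2. Algorithm 1 is randomized and stores up to $T$ cutting planes. It uses $L$, $R$, $\mu$, $\eta$ and the leading singular pairs of $\iota$. The bound (2.6) counts oracle calls and not the work spent on the convex subproblems.

## 3. A lower complexity bound

A *local oracle* returns the germ of $p$ at the query point. In particular, it reveals the exact value and the whole subdifferential. Algorithms are measurable and may know all data except $p$.

**Theorem 3.1.** *Let $\sigma_i\ge c\,i^{-s}$ with $c,s>0$, let $w=\frac12\|\cdot\|_U^2$, and put $q:=2/(1+2s)$. There is a constant $C$ such that the following holds for all small $\delta$.*

*There are a compact convex set $\mathcal F\subset\bar B(0,1)$ containing $0$, an open convex set $\mathcal F_Z\supset\iota(\mathcal F)$, and a random $1$-Lipschitz function $p:\mathcal F_Z\to\mathbb R$ with these properties:*

1. *$\sup_{\mathcal F}J-\inf_{\mathcal F}J\le1$, and every Borel selection of $G(u):=\partial_Cp(\iota u)$ satisfies Assumption 2.1 with $L=1$ and $\eta=0$.*
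2. *Every randomized algorithm that makes at most $\delta^{-2-q}\log^{-C}(1/\delta)$ local queries in $\mathcal F_Z$ returns a $(\delta,0)$-stationary point with probability at most $\delta$.*

In this section, $a\preceq b$ means $a\le b\log^C(1/\delta)$ for small $\delta$, with $C$ depending only on $c$ and $s$. A quantity is *negligible* if it is $O(\delta^a)$ for every $a$. We put $m:=\lceil\log^2(1/\delta)\rceil$ and write $[t]:=\min\{1,\max\{0,t\}\}$.

All functions below are built from polynomials by finitely many sums, products, maxima and minima. They are therefore locally Lipschitz and directionally differentiable, and the chain rule holds for directional derivatives.

### 3.1. Doubling the number of queries

Consider a random pair $(\Psi,\gamma)$ of maps on a Euclidean space, where $\gamma$ takes values in $[0,1]$. We call it *$(Q,\pi)$-hard on $V$* if the following holds for every deterministic algorithm that queries germs of $\Psi$ at points of $V$: the probability that one of its first $Q$ queries lies in the closed support of $\gamma$ is at most $\pi$. By conditioning, the same then holds for randomized algorithms.

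Take two copies $(\Psi^1,\gamma^1)$, $(\Psi^2,\gamma^2)$ of such a pair and two uniformly distributed *keys* $c^1,c^2\in\{\pm1\}^m$, all independent. For a scale $\ell>0$ and new variables $x=(x^1,x^2)\in\mathbb R^{2m}$, let

$$\rho_1:=\ell^{-1}\min_ic^1_ix^1_i,\qquad\rho_2:=\min\{\rho_1,\ \ell^{-1}\min_ic_i^2x_i^2\},\qquad\theta(t):=[5t-2].$$

Thus $\theta(t)=0$ for $t\le0.4$ and $\theta(t)=1$ for $t\ge0.6$. We consider pairs of the form

$$\begin{aligned}\hat\Psi(y,x)&=(1-\theta(\rho_1))A\Psi^1(y)+\theta(\rho_1)A\Psi^2(y)+E_1(\gamma^1(y),x)+\theta(\rho_1)\gamma^2(y)E_2(x),\\ \hat\gamma(y,x)&=\theta(\rho_2).\end{aligned}\tag{3.1}$$

Here $A$ is a fixed linear map, and $E_2$ is determined by the two keys. The map $E_1$ is determined by $c^1$ and satisfies $E_1(0,x)=0$ whenever $\rho_1\le0.2$.

**Lemma 3.2.** *If $(\Psi,\gamma)$ is $(Q,\pi)$-hard on $V$, then $(\hat\Psi,\hat\gamma)$ is $(2Q+2,\ 2\pi+3(Q+1)2^{-m})$-hard on $V\times\mathbb R^{2m}$.*

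*Proof.* Run the algorithm with modified answers:

- queries $1,\dots,Q$ receive the germ of $A\Psi^1$;
- query $Q+1$ receives the germ of $A\Psi^1+E_1(\gamma^1,\cdot)$;
- queries $Q+2,\dots,2Q+1$ receive the germ of $\hat\Psi$ without its last summand.

In this run, the first $Q+1$ queries are independent of $c^1$, and all $2Q+2$ queries are independent of $c^2$. So, except with probability $3(Q+1)2^{-m}$, we have $\rho_1\le0$ at the first $Q+1$ queries and $\rho_2\le0$ at all of them.

The $y$-components of the first $Q$ queries form an algorithm for $\Psi^1$. Given $(\Psi^1,\gamma^1,c^1)$, those of the queries $Q+2,\dots,2Q+1$ form an algorithm for $\Psi^2$. Except with probability $2\pi$, they avoid $\operatorname{supp}\gamma^1$ and $\operatorname{supp}\gamma^2$, respectively.

Outside these exceptional events, every modified answer is the true germ of $\hat\Psi$. The true run then coincides with the modified run and avoids $\operatorname{supp}\hat\gamma\subset\{\rho_2\ge0.4\}$. □

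If initially $Q\le\delta^{-2}$ and $\pi$ is negligible, then $\pi$ remains negligible after $O(\log(1/\delta))$ doublings.

### 3.2. A hard vector field

Let $\nu_0:=\lceil2\log_2(1/\delta)\rceil$ and $k:=2m\nu_0\preceq1$.

**Lemma 3.3.** *There is a random pair $D:\mathbb R^k\to[-1,1]^k$, $\gamma_D:\mathbb R^k\to[0,1]$ that is $(2^{\nu_0},\pi)$-hard on $\mathbb R^k$ with negligible $\pi$. Both maps are $k$-Lipschitz for the maximum norm. For every $r\in[-1,1]^k$ with $\gamma_D(r)<1$, there is an index $b$ with*

$$|D_b(r)|=1,\qquad D_b(r)\,r_b\le0.6.\tag{3.2}$$

*Proof.* Start in dimension zero with $\gamma=1$, which is $(0,0)$-hard. Apply the following instance of (3.1), with $\ell=1$, a total of $\nu_0$ times:

$$\hat D=\Big((1-\theta(\rho_1))D^1+\theta(\rho_1)D^2,\ \ c^1\max\{\gamma^1,\theta(\rho_1+0.2)\},\ \ c^2\theta(\rho_1)\gamma^2\Big).$$

Hardness follows from Lemma 3.2. The function $\hat\gamma$ is $5$-Lipschitz, each step increases the Lipschitz constant of the field by at most $10$, and $10\nu_0\le k$.

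We prove (3.2) by induction. Let $\hat\gamma<1$, that is, $\rho_2<0.6$. If $\rho_1\le0.4$ and $\gamma^1<1$, or if $\rho_1\ge0.6$ and $\gamma^2<1$, use the index provided for $D^1$ or $D^2$, respectively.

In the remaining cases with $\rho_1<0.6$, the second component of $\hat D$ is $c^1$, and we use an index minimizing $c_i^1x_i^1$. In the remaining case with $\rho_1\ge0.6$, the third component is $c^2$, and $\min_ic_i^2x_i^2=\rho_2<0.6$. □

### 3.3. The cost of one descent step

Let $Y$ be a product of balls and cubes centered at $0$, and let $\lambda>0$. We say that a pair $(\varphi,\gamma)$ of real functions has property $(\mathrm D_\lambda)$ on $Y$ if $\gamma$ is $\frac14$-Lipschitz on $2Y$ and the following holds. For every $z\in Y$ with $\gamma(z)<1$, there is a direction $h$ such that $z+\varepsilon h\in Y$ for small $\varepsilon>0$ and

$$(\varphi-t\gamma)'(v;h)\le-1\qquad\text{for all }|v-z|<2,\ t\in[0,\lambda].\tag{3.3}$$

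In the next lemma, medians hide the descent directions. The field $D$ switches the medians on and off, so that a feasible direction remains available on the boundary of $Y_0$.

**Lemma 3.4.** *Let $n$ be odd with $\delta^{-q/2}\le n\le\delta^{-2}$. Let $Y_0\subset\mathbb R^{kn}$ be the product of $k$ Euclidean balls of radius $M:=2000k^2$ in $\mathbb R^n$. There is a random pair $(\varphi_0,\gamma_0)$ such that:*

1. *it has property $(\mathrm D_1)$ on $Y_0$ with $|h|\le4$;*
2. *on $2Y_0$ we have $-H\le\varphi_0\le0$ with a deterministic $H\preceq1$, and the Lipschitz constant of $\varphi_0$ is $\preceq\sqrt n$;*
3. *it is $(Q_0,\pi)$-hard on $2Y_0$ with $n\preceq Q_0\le n$ and negligible $\pi$.*

*Proof.* Let $a_b\in\{\pm1\}^n$ and $\beta_b\in[0,1]^n$, $b\le k$, be uniformly distributed, independent of each other and of $(D,\gamma_D)$. For $y=(y_1,\dots,y_k)$, put

$$r_b(y):=2|y_b|^2/M^2-1,\qquad N_b(y):=\operatorname{median}_{i\le n}\big(\beta_{b,i}-\sqrt n\,a_{b,i}y_{b,i}\big).$$

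With $\Lambda:=6k^2M$, define

$$\varphi_0:=\sum_b\big(D_b(r)_+N_b+\Lambda r_b\big)-10k\Lambda,\qquad\gamma_0:=\max\Big\{\gamma_D(r),\ \Big[\tfrac14\Big(\max_b\tfrac{|a_b\cdot y_b|}{\sqrt n}-1\Big)\Big]\Big\}.$$

*Bounds.* At least half of the coordinates of $y_b$ satisfy $\sqrt n|y_{b,i}|\ge|N_b|-1$. Hence $|N_b|\le1+\sqrt2|y_b|\le3M$ on $2Y_0$. On this set, each $r_b$ takes values in $[-1,7]$ and is $8/M$-Lipschitz, and $N_b$ is $\sqrt n$-Lipschitz. This gives part 2 with $H=20k\Lambda$. It also shows that $\gamma_0$ is $\frac14$-Lipschitz there.

*Descent.* Let $z\in Y_0$ with $\gamma_0(z)<1$. Choose $b$ by (3.2) at $r(z)$, and let $|v-z|<2$. Then $|D_b(r(v))-D_b(r(z))|\le16k/M\le\frac14$.

Let $h$ be a unit vector supported in block $b$. The variation of the $k$ weights contributes at most $3k^2M|r_b'(v;h)|=\frac\Lambda2|r_b'(v;h)|$ in absolute value to $\varphi_0'(v;h)$. Therefore

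$$\varphi_0'(v;h)=D_b(r(v))_+N_b'(v;h)+\Lambda_v\,\frac{4\,v_b\cdot h}{M^2}\qquad\text{with }\Lambda_v\in[\tfrac12\Lambda,\tfrac32\Lambda].$$

If $D_b(r(z))=1$, then $|z_b|<M$, so $h:=a_b/\sqrt n$ is feasible. We have $N_b'(v;h)=-1$, and $\gamma_0(z)<1$ implies $|v_b\cdot h|\le7$. Hence $\varphi_0'(v;h)\le-\frac34+252k^2/M\le-\frac12$.

If $D_b(r(z))=-1$, then $|z_b|\ge M/\sqrt5$, and $h:=-z_b/|z_b|$ is feasible. Now $D_b(r(v))_+=0$ and $v_b\cdot h\le-M/4$. Hence $\varphi_0'(v;h)\le-\Lambda/(2M)\le-\frac12$.

In both cases $4h$ satisfies (3.3) with $\lambda=1$.

*Hardness.* Let $Q_0:=\lfloor n/(16M^2\log(2n^2))\rfloor$. A point $y\in\operatorname{supp}\gamma_0$ satisfies $r(y)\in\operatorname{supp}\gamma_D$, or $|a_b\cdot y_b|\ge\sqrt n$ for some $b$. By Lemma 3.3, applied conditionally on all $a_b$ and $\beta_b$, the first event occurs within $Q_0$ queries with negligible probability.

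For the second event, fix $b$, condition on $D$ and on the other blocks, and drop the index $b$. The algorithm now only needs germs of the median $N$ of the affine functions $l_i(y)=\beta_i-\sqrt na_iy_i$. The germ at $y$ is determined by the functions $l_i$ with $l_i(y)=N(y)$, which we call active, and by the number $j$ of indices with $l_i(y)<N(y)$.

Record each answer by a symbol $(i,a_i,j)$, where $i$ is active and, if possible, has not been named before. There are at most $2n^2$ symbols. As long as no query has two active unnamed indices, all answers can be decoded from the symbols and the offsets $\beta_i$ of the named indices.

For each word $\omega$ of fewer than $Q_0$ symbols, let $y_\omega$ be block $b$ of the next query when the answers are decoded from $\omega$ in this way. Set $y_\omega=0$ if decoding does not lead to a valid query. The point $y_\omega$ does not depend on $a$, and it depends on $\beta$ only through the indices named in $\omega$. Thus, almost surely,

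$$\beta_i-\beta_{i'}\ne\pm\sqrt n\,y_{\omega,i}\pm\sqrt n\,y_{\omega,i'}$$

for all $\omega$, all unnamed $i\ne i'$ and all signs. By induction, every actual query then has its block $b$ among the $y_\omega$.

Since $|y_\omega|\le2M$, Hoeffding's inequality gives $\mathbb P(|a\cdot y_\omega|\ge\sqrt n\mid\beta)\le2e^{-n/(8M^2)}$. There are at most $(2n^2)^{Q_0}\le e^{n/(16M^2)}$ words. The union bound over words and blocks is $2ke^{-n/(16M^2)}$, which is negligible. □

### 3.4. Many descent steps in the same coordinates

**Lemma 3.5.** *Let $n$ be as in Lemma 3.4, and let $1\le\nu\le\nu_0$. There are a deterministic set $Y=Y_0\times X$, where $X\subset\mathbb R^{2m\nu}$ is a product of centered cubes, and a random pair $(\varphi,\gamma)$ such that:*

1. *it has property $(\mathrm D_{2^\nu})$ on $Y$ with $|h|\preceq1$;*
2. *$\operatorname{diam}Y\preceq2^{\nu/2}$, and $|\varphi|\preceq2^\nu$ on $2Y$;*
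3. *on $2Y$, the Lipschitz constant of $\varphi$ is $\preceq\sqrt n$ in the variables of $Y_0$ and $\preceq2^{\nu/2}$ in those of $X$;*
4. *it is $(2^\nu Q_0,\pi)$-hard on $2Y$ with negligible $\pi$.*

*Proof.* Start from Lemma 3.4. Suppose that after $i$ steps we have property $(\mathrm D_\lambda)$ on $Y$ with $\lambda=2^i$, and $-H\le\varphi\le0$ on $2Y$. Take $\ell:=40\sqrt\lambda$ and $\hat Y:=Y\times[-\ell,\ell]^{2m}$, and define

$$\Theta_1:=\varphi^1-\lambda\gamma^1\frac{\rho_1+2}4,\qquad\Theta_2:=\varphi^2-\lambda\gamma^2\frac{\rho_2+2}4-H-\lambda,$$

$$\hat\varphi:=(1-\theta(\rho_1))\Theta_1+\theta(\rho_1)\Theta_2-\lambda(\rho_1-0.2)_+,\qquad\hat\gamma:=\theta(\rho_2).$$

This has the form (3.1), so Lemma 3.2 gives part 4.

On $2\hat Y$ we have $|\rho_j|\le2$. Hence $\Theta_2\le-H-\lambda\le\Theta_1$ and $-2H-4\lambda\le\hat\varphi\le0$. So the ratio $H/\lambda$ grows by $2$ per step and stays $\preceq1$. This proves part 2.

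In the new variables, the Lipschitz constant of $\hat\varphi$ is $O((H+\lambda)/\ell)\preceq\sqrt\lambda$. In any group of old variables, it exceeds the bound for $\varphi$ by at most $\lambda$ times the Lipschitz constant of $\gamma$ in that group. For $i=0$ this increment is at most $\frac14$. For $i\ge1$ it is at most $\sqrt\lambda$, and it vanishes for the variables of $Y_0$, on which $\gamma$ no longer depends. This proves part 3.

It remains to verify $(\mathrm D_{2\lambda})$. The function $\hat\gamma$ is $5/\ell$-Lipschitz. Let $z=(y,x)\in\hat Y$ with $\hat\gamma(z)<1$, so that $\rho_2(z)<0.6$. On the ball $|v-z|<2$, each $\rho_j$ differs from $\rho_j(z)$ by less than $0.05$.

Let the component of $h$ belonging to $x^j_l$ be $8\ell c^j_l/\lambda$ if $c_l^jx_l^j<\ell$, and $0$ otherwise. This choice is feasible. On the ball we have $\rho_j'(v;h)\ge0$, and $\rho_j'(v;h)=8/\lambda$ whenever $\rho_j(v)<0.95$. In particular $\hat\gamma'(v;h)\ge0$. It therefore suffices to choose the $y$-component $h_y$ such that $\hat\varphi'(v;h)\le-1$.

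If $0.3\le\rho_1(z)\le0.7$, take $h_y=0$. Both $\Theta_j$ are nonincreasing along $h$, and the weight shifts towards the smaller one. The last term of $\hat\varphi$ has derivative $-8$.

Otherwise, let $j=1$ if $\rho_1(z)<0.3$ and $j=2$ if $\rho_1(z)>0.7$. On the ball we then have $\hat\varphi=\Theta_j-\lambda(\rho_1-0.2)_+$ and $\rho_j<0.65$. With $t:=\lambda(\rho_j(v)+2)/4\in[0,\lambda]$, this gives

$$\hat\varphi'(v;h)\le(\varphi^j-t\gamma^j)'(v_y;h_y)-2\gamma^j(v_y).$$

If $\gamma^j(y)<1$, take $h_y$ from $(\mathrm D_\lambda)$. If $\gamma^j(y)=1$, then $\gamma^j(v_y)\ge\frac12$, and we take $h_y=0$. In both cases the right-hand side is at most $-1$.

Each step increases $|h|$ by at most $320\sqrt{2m/\lambda}$, so $|h|\preceq1$. □

### 3.5. Proof of Theorem 3.1

Identify the variables of $X$ with the coefficients of $e_1,\dots,e_{2m\nu}$, and those of $Y_0$ with the next $kn$ coefficients. Define

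$$Bz:=\sum_{i\le2m\nu+kn}\sigma_i^{-1}(z,z_i)e_i ,$$

so that $B\iota$ is the orthogonal projection onto these coordinates. Let $\bar h\preceq1$ be a deterministic bound for $|h|$ in Lemma 3.5. Put

$$\mathcal F:=\delta Y,\qquad\mathcal F_Z:=\{z:Bz\in\operatorname{int}(2\delta Y)\},\qquad p(z):=2\bar h\delta^2\varphi(Bz/\delta)-\tfrac12|Bz|^2,$$

where the interior is taken in $\mathbb R^{2m\nu+kn}$. Then $J(u)=2\bar h\delta^2\varphi(u/\delta)$ on $\mathcal F$.

We have $\sigma_{2m\nu}^{-1}\preceq1$ and $\sigma_{2m\nu+kn}^{-1}\preceq n^s$. Lemma 3.5 thus gives, uniformly in the admissible $n$ and $\nu$,

$$\operatorname{Lip}(p)\preceq\delta2^{\nu/2}+\delta n^{s+1/2},\qquad\operatorname{diam}\mathcal F\preceq\delta2^{\nu/2},\qquad\sup_{\mathcal F}J-\inf_{\mathcal F}J\preceq\delta^22^\nu .$$

We can therefore choose $\nu$ and $n$ with $\delta^{-2}\preceq2^\nu$ and $\delta^{-q}\preceq n$ such that all three quantities are at most $1$.

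The function $p$ is a continuous selection of finitely many polynomials in $Bz$. So $\partial_Cp(z)$ lies in the convex hull of the derivatives of those polynomials that agree with $p$ at $z$. Two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. Hence every Borel selection satisfies (2.1) with $\eta=0$. Together with [5, Props. 2.1.2 and 2.1.5], this proves part 1.

Now let $\bar u\in\mathcal F$ with $\gamma(\bar u/\delta)<1$, and let $h$ be given by (3.3). For $v\in\mathcal F\cap\bar B(\bar u,\delta)$, $g\in\partial_Cp(\iota v)$ and $\omega\in N_{\mathcal F}(\bar u)$, we obtain

$$\langle w'(\bar u)+\omega+\iota^*g,h\rangle\le(\bar u-v,h)-2\bar h\delta\le-\bar h\delta<0 .$$

This inequality persists under convex combinations of $g$, so $\bar u$ is not $(\delta,0)$-stationary.

A successful algorithm must therefore return a point of $\delta\operatorname{supp}\gamma$. A local query of $p$ is simulated by one germ of $\varphi$, and the output counts as one further query. Since $\delta^{-2-q}\preceq2^\nu Q_0$, Lemma 3.5(4) proves part 2. □

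## 4. The deterministic and the stochastic obstacle problem

### 4.1. Problem setting

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $U=L^2(\Omega)$ and $Z=H^{-1}(\Omega)$. We give $Z^*=H_0^1(\Omega)$ the norm $\|\nabla\cdot\|_{L^2}$. Then $\sigma_i^{-2}$ are the Dirichlet eigenvalues of $-\Delta$, and comparison with cubes gives $\sigma_i\asymp i^{-1/d}$. Let $\mathcal F=U_{\rm ad}$ be nonempty, closed and convex, let $\alpha>0$, and let $(\Xi,\mathcal A,P)$ be any probability space. A one-point space gives the deterministic problem.

**Assumption 4.1.**

1. The operators $L_\xi\in\mathcal L(H_0^1(\Omega),H^{-1}(\Omega))$ are T-monotone as in [10, Sect. 4] and coercive with a common constant $C_L$. Further, $\psi_\xi\in H^1(\Omega)$ and $K_\xi\ne\emptyset$.
2. The functions $J_\xi:H_0^1(\Omega)\to[0,\infty)$ are continuously differentiable, and $p_\xi(z):=J_\xi(S_\xi(z))$ is integrable in $\xi$ for every $z\in Z$.
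3. For every bounded set $B\subset Z$, there is $L_B\in L^1(\Xi)$ with $\|J_\xi'(S_\xi(z))\|\le L_B(\xi)$ for all $z\in B$.

Put $p:=\mathbb E\,p_\xi$ and $f:=p\circ\iota$. The level sets of (P) are bounded because $p\ge0$. Let $I_\xi(u):=\{S_\xi(\iota u)>\psi_\xi\}$ be the inactive set. The adjoint state $q_\xi(u)\in H_0^1(I_\xi(u))$ of [20] is defined by

$$\langle L_\xi^*q_\xi(u),v\rangle=\langle J_\xi'(S_\xi(\iota u)),v\rangle\qquad\text{for all }v\in H_0^1(I_\xi(u)).\tag{4.1}$$

It satisfies $\|q_\xi(u)\|\le L_B(\xi)/C_L$ for $\iota u\in B$. We use three known facts, all recalled in [10, Sects. 4–5].

(a) The map $S_\xi$ is Lipschitz and directionally differentiable [18]. The derivative $\dot y=S_\xi'(\iota u;z)$ lies in the critical cone $\mathcal K$ and satisfies $\langle L_\xi\dot y-z,v-\dot y\rangle\ge0$ for all $v\in\mathcal K$. The cone $\mathcal K$ is convex, and $\mathcal K\cap(-\mathcal K)=H_0^1(I_\xi(u))$.

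(b) If $(u_\nu)$ is increasing and converges to $u$, then $H_0^1(I_\xi(u_\nu))\to H_0^1(I_\xi(u))$ in the sense of Mosco [20, Thm. 5.2].

(c) Solutions of a coercive linear variational inequality converge strongly if the convex sets converge in the sense of Mosco and the right-hand sides converge strongly [21].

### 4.2. Convergence to Clarke stationary points

**Theorem 4.2.** *Under Assumption 4.1, the oracle $g(u):=\mathbb E\,q_\xi(u)$ is well defined. Together with $G(u):=\{v\in H_0^1(\Omega):\iota^*v\in\partial_Cf(u)\}$, it satisfies Assumption 2.1 with $\eta=0$.*

*Consequently, Algorithm 1 with $T$ as in Theorem 2.4(2) finds a $(\delta,0)$-stationary point of (P) with*

$$O\big(\delta^{-\max\{3,\,4(d+1)/(d+2)\}}\log(1/\delta)\big)$$

*evaluations of $g$ in expectation. For $\delta_\nu\to0$, the outputs are relatively compact in $L^2(\Omega)$, and every accumulation point $\bar u$ satisfies*

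$$0\in\partial_Cf(\bar u)+\alpha\bar u+N_{U_{\rm ad}}(\bar u).$$

*Proof.* *Segments.* Fix $\xi$ and $u,h\in U$, and let $u_t:=u+th$. The Lipschitz curve $t\mapsto S_\xi(\iota u_t)$ has a derivative $\dot y$ for almost every $t$. At such $t$ we have $\pm\dot y=S_\xi'(\iota u_t;\pm\iota h)$, so $\dot y\in H_0^1(I_\xi(u_t))$ by (a).

Testing the inequality in (a) with $\dot y\pm q_\xi(u_t)$, and (4.1) with $\dot y$, gives

$$\langle J_\xi'(S_\xi(\iota u_t)),\dot y\rangle=\langle L_\xi\dot y,q_\xi(u_t)\rangle=\langle q_\xi(u_t),\iota h\rangle .$$

Therefore

$$p_\xi(\iota(u+h))-p_\xi(\iota u)=\int_0^1\langle q_\xi(u+th),\iota h\rangle\,dt.\tag{4.2}$$

Since $\iota(U)$ is dense in $Z$, it follows that $p_\xi$ is $L_B(\xi)/C_L$-Lipschitz on every open ball $B\subset Z$. So $p$ is Lipschitz on bounded sets.

*A limit formula.* Let $|h|\le1$ almost everywhere, $\tau_\nu:=3^{-\nu}$ and $u_\nu(t):=u-2\tau_\nu+t\tau_\nu h$. For $t\in[0,1]$,

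$$u_\nu(t)\le u-\tau_\nu=u-3\tau_{\nu+1}\le u_{\nu+1}(t).$$

By (b) and (c), $q_\xi(u_\nu(t))\to q_\xi(u)$. Dominated convergence in (4.2) then yields

$$\langle q_\xi(u),\iota h\rangle=\lim_{\nu\to\infty}\frac{p_\xi(\iota(u-2\tau_\nu+\tau_\nu h))-p_\xi(\iota(u-2\tau_\nu))}{\tau_\nu}.\tag{4.3}$$

*Conclusion.* The quotients in (4.3) are measurable in $\xi$ and continuous in $u$, and $\iota(L^\infty(\Omega))$ is dense in $Z$. By Pettis' theorem, $(\xi,u)\mapsto q_\xi(u)$ is jointly measurable. Hence $g$ is well defined and Borel. Fubini's theorem turns (4.2) into (2.1) with $\eta=0$.

Taking expectations in (4.3), again by dominated convergence, gives $\langle g(u),\iota h\rangle\le f^\circ(u;h)$. This extends to all $h\in U$ by positive homogeneity and density. Thus $g(u)\in G(u)$.

Each $v\in G(u)$ satisfies $\langle v,\iota h\rangle\le f^\circ(u;h)\le C\|\iota h\|_Z$ for all $h$, with a local Lipschitz constant $C$ of $p$. So $G$ is bounded on bounded sets. Convexity and the closedness property follow from [5, Props. 2.1.2 and 2.1.5]. The remaining claims follow from Theorem 2.4 with $s=1/d$. □

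**Remark 4.3.**

1. The inclusion $\iota^*g(u)\in\partial_Cf(u)$ is proved in [10, Thm. 7.11] for more general control operators. That result requires a deterministic obstacle, Lipschitz dependence on $\xi$, and a measure that is absolutely continuous with respect to a Gaussian measure. For the control operator $\iota$, formula (4.3) removes these three restrictions.
2. If $g$ is replaced by a Borel approximation with error at most $\epsilon$ in $H_0^1(\Omega)$, then Assumption 2.1 holds for $G+\bar B(0,\epsilon)$ with $\eta=\epsilon$. Theorem 2.4 then applies with the same rate.
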